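# Sharp parameter ranges and optimal rates for accelerated gradient descent algorithms based on locally Lipschitz gradient constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chung, Hoai and Chung combined the adaptive stepsize NGD with Heavy ball and Nesterov momentum. For convex objectives with a globally Lipschitz gradient, they proved an ergodic $O(1/K)$ rate under a condition on the trajectory that involves the unknown Lipschitz constant. We replace this condition by explicit inequalities between the input parameters. For the same two algorithms we obtain convergence of the iterates and the last-iterate rate $o(1/k)$, and on smaller explicit ranges a locally Lipschitz gradient suffices. We then give a version of NGD with the last-iterate rate $o(1/k^2)$. It uses one gradient per iteration and, unlike earlier accelerated methods based on local curvature estimates, no function values. Counterexamples show that its admissible range of test constants is exact, and that the original NGD test fails with the same momentum. Our range for the Heavy ball version is exact for infinitely many momentum values, and our range for the Nesterov version has the correct order.

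**Key words.** Adaptive stepsize, Heavy ball, Nesterov's acceleration, last-iterate convergence, locally Lipschitz gradient.

**AMS subject classifications.** 90C25, 65K05.

## 1 Introduction

Many tasks in machine learning and data analysis lead to the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and differentiable. Gradient descent with a constant stepsize needs a global Lipschitz constant $L$ of $\nabla f$, which is seldom known and need not exist. Malitsky and Mishchenko [2] showed that the stepsize can be computed from consecutive gradients instead; see also [5]. The NGD stepsize of Hoai et al. [3], extended to composite problems in [4], is of this type. Write $g_k=\nabla f(x_k)$ and $d_k=x_k-x_{k-1}$. Given $0<\eta_1<\eta_0$ and a positive summable sequence $\{\varepsilon_k\}$, the form of NGD used in [1] is

$$\lambda_k=\begin{cases}\eta_1\dfrac{\|d_k\|}{\|g_k-g_{k-1}\|}, & \text{if } \lambda_{k-1}\|g_k-g_{k-1}\|>\eta_0\|d_k\|,\\[2mm] (1+\varepsilon_{k-1})\lambda_{k-1}, & \text{otherwise.}\end{cases} \tag{2}$$

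Chung, Hoai and Chung [1] inserted (2) into the Heavy ball method [6] and Nesterov's method [7], with a constant momentum $\gamma\in[0,1)$. The resulting algorithms are called NGDh and NGDn. Their main results [1, Theorems 3.1 and 3.2] give, for $L$-smooth convex $f$,

$$f(\bar x_K)-f_*=O(1/K),\qquad \bar x_K=\frac{\gamma x_K+(1-\gamma)\sum_{k=1}^K x_k}{\gamma+(1-\gamma)K}. \tag{3}$$

Both theorems assume an inequality that links $L$ to the iterates at the last reduction of the stepsize. It cannot be checked before the run, so it does not tell the user which parameters are safe.

A second line of work reaches the optimal rate $O(1/k^2)$ without line search. It includes AC-FGM [8], AdaNAG [9], accelerated GRAAL [10] and AdaAGM [11]; see [12] for a common framework. These methods estimate the curvature by quotients of the form

$$\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2\,[f(y)-f(x)-\langle\nabla f(x),y-x\rangle]}, \tag{4}$$

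so they need function values, which (2) does not. Accelerated methods of AdaGrad type, such as [13], use gradients only, but their stepsizes never increase and are scaled by a bound on the distance to a solution.

**Contributions:**

(i) For the unmodified algorithms **NGDh** and **NGDn**, we prove that $\{x_k\}$ converges to a minimizer and that $f(x_k)-f_*=o(1/k)$, with no condition on the trajectory.

- For $L$-smooth $f$, it suffices that $\eta_0<(1-\gamma)\sqrt{2(1+\gamma)}$ for NGDh and $\eta_0<\sqrt{1-\gamma^2}$ for NGDn.
- For a locally Lipschitz gradient, it suffices that $\eta_0<(1-\gamma^2)/4$ for NGDh and $\eta_0\le\sqrt{1-\gamma^2}/3$ for NGDn.

(ii) We propose **NGDa**, in which the momentum tends to one and the quotient in (2) is replaced by the short Barzilai–Borwein quotient [14]. For every $\eta_0<2/3$ its iterates converge and $f(x_k)-f_*=o(1/k^2)$.

- If $32\eta_1\le 2-3\eta_0$, this holds for locally Lipschitz gradients, together with a non-asymptotic $O(1/k^2)$ bound.
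- To our knowledge, NGDa is the first method driven by local curvature estimates that has the optimal rate with one gradient per iteration, no rejected steps and no function values.

(iii) We show how far these ranges can be enlarged.

- The constant $2/3$ for NGDa is exact. With the original rule (2), the momentum of NGDa can lead to non-convergence for every $\eta_0>0$.
- The $L$-smooth bound for NGDh is exact for $\gamma=\cos(2\pi/m)$, $m\ge4$, and asymptotically exact as $\gamma\to1$.
- The $L$-smooth bound for NGDn is exact up to a factor $\sqrt3+o(1)$ as $\gamma\to1$.

Section 2 collects elementary tools. Section 3 treats NGDh and NGDn, Section 4 treats NGDa, and Section 5 contains the counterexamples.

## 2 Preliminaries

We use the Euclidean norm. The closed ball with center $c$ and radius $r$ is $B(c,r)$, and $t^+=\max\{t,0\}$.

**Definition 2.1.** A differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$. It is *locally smooth* if its gradient is Lipschitz on every ball.

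The next lemma is known; see, e.g., [9, Lemma 1].

**Lemma 2.1.** *Let $f$ be convex and differentiable, with $\nabla f$ $L$-Lipschitz on $B(c,3r)$. Then, for $x,y\in B(c,r)$,*

$$\|\nabla f(x)-\nabla f(y)\|^2\le 2L\,[f(y)-f(x)-\langle\nabla f(x),y-x\rangle],$$

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\,\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$

*Proof.* The point $w=y-(\nabla f(y)-\nabla f(x))/L$ lies in $B(c,3r)$. Hence

$$f(x)+\langle\nabla f(x),w-x\rangle\le f(w)\le f(y)+\langle\nabla f(y),w-y\rangle+\tfrac L2\|w-y\|^2 .$$

This rearranges to the first inequality. Exchanging $x$ and $y$ and adding gives the second. □

**Lemma 2.2.**

*(i) Let $a_k,b_k,c_k,e_k\ge0$ satisfy $a_k+b_k\le(1+c_k)a_{k-1}+e_k$ for large $k$, with $\sum(c_k+e_k)<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$. If moreover $e_k\equiv0$ and $\sum a_k<\infty$, then $ka_k\to0$ and $\sum kb_k<\infty$.*

*(ii) Let $t_k\ge1$ and $\sum1/t_k=\infty$. If $t_kr_{k+1}-(t_k-1)r_k\to r$ in $\mathbb R^n$, then $r_k\to r$.*

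*Proof.* (i) Dividing by the convergent product $\prod_{j\le k}(1+c_j)$ reduces the claim to $c_k\equiv0$. Then $a_k+\sum_{j>k}e_j$ eventually decreases by at least $b_k$ at each step, which gives the first part. For the second part, a nonincreasing summable sequence is $o(1/k)$, and $\sum k(a_{k-1}-a_k)<\infty$ by summation by parts.

(ii) We have $\|r_{k+1}-r\|\le(1-1/t_k)\|r_k-r\|+o(1)/t_k$, and $\prod_{k\ge j}(1-1/t_k)=0$ for every $j$. □

The following assumption is in force throughout the paper.

**Assumption 2.1.** *The function $f$ is convex and locally smooth, and its set of minimizers $X^*$ is nonempty. The minimum value is $f_*$.*

## 3 Accelerated gradient descent algorithms with constant momentum

We first recall the two algorithms of [1]. Both take $x_0\in\mathbb R^n$, $\lambda_0>0$, $0<\eta_1<\eta_0$, $\gamma\in[0,1)$ and a positive summable sequence $\{\varepsilon_k\}$.

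> **Algorithm 1 (NGDh).** Set $x_1=x_0-\lambda_0g_0$. For $k\ge1$, compute $\lambda_k$ by (2) and set
> $$x_{k+1}=x_k-\lambda_kg_k+\gamma(x_k-x_{k-1}).$$

> **Algorithm 2 (NGDn).** Set $x_1=y_1=x_0-\lambda_0g_0$. For $k\ge1$, compute $\lambda_k$ by (2) and set
> $$y_{k+1}=x_k-\lambda_kg_k,\qquad x_{k+1}=y_{k+1}+\gamma(y_{k+1}-y_k).$$

We call $k$ a *reduction step* if the first case of the stepsize rule applies, and a *growth step* otherwise. For a fixed $x^*\in X^*$, put

$$u_k=\lambda_kg_k,\qquad \rho_k=\frac{\lambda_k}{\lambda_{k-1}},\qquad \Delta_k=u_k-\rho_ku_{k-1}=\lambda_k(g_k-g_{k-1}),$$

$$F_k=\lambda_k(f(x_k)-f_*),\qquad P_k=\langle u_k,x_k-x^*\rangle .$$

Convexity gives

$$0\le F_k\le P_k,\qquad F_k-\rho_kF_{k-1}\le\langle u_k,d_k\rangle. \tag{5}$$

For $k\ge1$, both algorithms have the form

$$v_{k+1}=\gamma v_k-u_k,\qquad y_{k+1}=y_k+v_{k+1},\qquad x_k=y_k+\beta\gamma v_k. \tag{6}$$

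For Algorithm 1 we have $\beta=0$ and $v_k=d_k$. For Algorithm 2 we have $\beta=1$, $v_1=0$ and $d_k=\gamma v_k-u_{k-1}$.

The first lemma is essentially [1, Lemmas 3.1 and 3.2].

**Lemma 3.1.** *For all $k\ge1$,*

$$0<\rho_k\le1+\varepsilon_{k-1},\qquad \|\Delta_k\|\le(1+\varepsilon_{k-1})\eta_0\|d_k\|. \tag{7}$$

*If $f$ is $L$-smooth or $\{x_k\}$ is bounded, then there are finitely many reduction steps and $\{\lambda_k\}$ has a finite positive limit.*

*Proof.* At a reduction step, $\rho_k<\eta_1/\eta_0$ and $\|\Delta_k\|=\eta_1\|d_k\|$. At a growth step, (7) follows directly from the test in (2).

Under either hypothesis there is an $L$ with $\|g_k-g_{k-1}\|\le L\|d_k\|$ for all $k$. If $N_k$ is the number of reduction steps up to $k$, induction gives

$$\min\Big\{\lambda_0,\frac{\eta_1}L\Big\}\le\lambda_k\le\lambda_0\Big(\frac{\eta_1}{\eta_0}\Big)^{N_k}\prod_{j\ge0}(1+\varepsilon_j). \tag{8}$$

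So $N_k$ is bounded, and $\{\lambda_k\}$ is bounded and eventually increasing. □

**Lemma 3.2.** *If $\sum\|v_k\|^2<\infty$, then there are finitely many reduction steps, $\sum F_k<\infty$, and $\{x_k\}$ converges to a point of $X^*$.*

*Proof.* By (6), $\sum\|u_k\|^2<\infty$. Following [15], let $z_k=y_k+\gamma v_k/(1-\gamma)$. Then $z_{k+1}=z_k-u_k/(1-\gamma)$ and $\|z_k-x_k\|\le\|v_k\|/(1-\gamma)$. Therefore

$$\|z_{k+1}-x^*\|^2+\frac{2F_k}{1-\gamma}\le\|z_k-x^*\|^2+\frac{2\|u_k\|\|v_k\|+\|u_k\|^2}{(1-\gamma)^2}.$$

By Lemma 2.2(i), $\sum F_k<\infty$ and $\|z_k-x^*\|$ converges. Hence $\|x_k-x^*\|$ converges for every $x^*\in X^*$.

In particular $\{x_k\}$ is bounded, so Lemma 3.1 applies and $f(x_k)\to f_*$. Every cluster point is thus a minimizer. Taking a cluster point as $x^*$ shows that the whole sequence converges to it. □

In the rest of this section, $s=\sqrt{1-\gamma^2}$, and $C,\delta$ denote positive constants independent of $k$.

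### 3.1 The convergence of Algorithm 1 (NGDh)

**Theorem 3.1.** *Let $\eta_h=(1-\gamma)\sqrt{2(1+\gamma)}$. Suppose that one of the following holds:*

*(a) $f$ is $L$-smooth and $\eta_0<\eta_h$;*

*(b) $\eta_0<(1-\gamma^2)/4$.*

*Then the sequence $\{x_k\}$ of Algorithm 1 converges to a point of $X^*$, and*

$$f(x_k)-f_*=o\Big(\frac1k\Big),\qquad \sum_k(f(x_k)-f_*)<\infty,\qquad \sum_k k\|\nabla f(x_k)\|^2<\infty. \tag{9}$$

*Proof.* **Step 1: there are finitely many reduction steps.** In case (a) this is Lemma 3.1. In case (b) we need an energy that does not increase when the stepsize drops by an arbitrary factor.

Fix $\eta\in(\eta_0,s^2/4)$. Since $2\eta+8\eta^2/s^2<s^2$, we can choose $b>2\sqrt2/s$ with $2\eta+b^2\eta^2<s^2$. Then $b>2$, and $s+\gamma\le\sqrt2$ gives $2\gamma/(b-2)<s$. Define

$$A_k=2\gamma F_k+\|d_{k+1}\|^2,\qquad B_k=2(1-\gamma)F_k+2\langle u_k,d_{k+1}\rangle+b\|u_k\|^2,\qquad W_k=A_k+B_k^+ .$$

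Let $A'$ and $B'$ be $A_{k-1}$ and $B_{k-1}$ with $(F_{k-1},u_{k-1})$ replaced by $(\rho_kF_{k-1},\rho_ku_{k-1})$. Using (5), $d_{k+1}=\gamma d_k-u_k$ and $\rho_ku_{k-1}=u_k-\Delta_k$, we obtain

$$A_k-A'\le-s^2\|d_k\|^2+\|u_k\|^2,$$

$$B_k-B'\le-2\|u_k\|^2+2\langle\Delta_k,d_k\rangle+2b\langle u_k,\Delta_k\rangle .$$

By (7), $\|\Delta_k\|\le\eta\|d_k\|$ for large $k$. For such $k$ there are two cases.

*Case 1: $B_k\ge0$.* Add the two inequalities and use $2b\langle u_k,\Delta_k\rangle-\|u_k\|^2\le b^2\|\Delta_k\|^2$. This gives

$$W_k\le A'+B'-(s^2-2\eta-b^2\eta^2)\|d_k\|^2 .$$

*Case 2: $B_k<0$.* Since $B_k\ge2\gamma\langle u_k,d_k\rangle+(b-2)\|u_k\|^2$, we have $\|u_k\|\le\frac{2\gamma}{b-2}\|d_k\|$. Hence

$$W_k=A_k\le A'-\Big(s^2-\frac{4\gamma^2}{(b-2)^2}\Big)\|d_k\|^2 .$$

In both cases, $W_k\le A'+(B')^+-\delta\|d_k\|^2$. Next, note that

$$B'=\rho_kB_{k-1}+b\rho_k(\rho_k-1)\|u_{k-1}\|^2 .$$

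If $\rho_k\le1$, it follows that $A'+(B')^+\le W_{k-1}$. If $\rho_k=1+\varepsilon_{k-1}$, we use

$$W_{k-1}\ge A_{k-1}+B_{k-1}\ge\|d_k+u_{k-1}\|^2+(b-1)\|u_{k-1}\|^2$$

to get $A'+(B')^+\le(1+C\varepsilon_{k-1})W_{k-1}$. Lemma 2.2(i) now gives $\sum\|d_k\|^2<\infty$, and Lemma 3.2 completes this step.

**Step 2: an energy for the growth steps.** We have $\eta_0<\eta_h$ in both cases, because $(1-\gamma^2)/4<\eta_h$. Put

$$M=2(1-\gamma)(1+3\gamma),\qquad Q_k=(1-\gamma)^2\|d_{k+1}\|^2+\gamma(1-\gamma)\|d_{k+1}+d_k\|^2 .$$

For $k\ge2$ the following identity holds:

$$\|u_k-u_{k-1}\|^2-\eta_h^2\|d_k\|^2-M\langle u_k,d_k\rangle=Q_k-Q_{k-1}+\gamma\|d_{k+1}-2\gamma d_k+d_{k-1}\|^2. \tag{10}$$

Indeed, write $(p,q,r)=(d_{k+1},d_k,d_{k-1})$, so that $u_k=\gamma q-p$ and $u_{k-1}=\gamma r-q$. Both sides of (10) expand to

$$\|p\|^2+\big(4\gamma^3-(1-\gamma)^2\big)\|q\|^2+\gamma^2\|r\|^2+2\gamma(1-3\gamma)\langle p,q\rangle-2\gamma(1+\gamma)\langle q,r\rangle+2\gamma\langle p,r\rangle .$$

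By Step 1, every large $k$ is a growth step, so $u_k-u_{k-1}=\Delta_k+\varepsilon_{k-1}u_{k-1}$. Young's inequality and (7) give

$$\|u_k-u_{k-1}\|^2\le(1+\varepsilon_{k-1})^3\eta_0^2\|d_k\|^2+\varepsilon_{k-1}(1+\varepsilon_{k-1})\|u_{k-1}\|^2 .$$

Also $\|u_{k-1}\|^2\le CQ_{k-1}$, since $u_{k-1}=\gamma(d_k+d_{k-1})-(1+\gamma)d_k$. By (5) and (10), the energy $V_k=MF_k+Q_k$ therefore satisfies

$$V_k+\delta\|v_k\|^2\le(1+C\varepsilon_{k-1})V_{k-1}\qquad\text{for large }k. \tag{11}$$

**Step 3: conclusion.** By (11) and Lemma 2.2(i), $\sum\|v_k\|^2<\infty$. Lemma 3.2 gives convergence of $\{x_k\}$ and $\sum F_k<\infty$, so $\sum V_k<\infty$. The second part of Lemma 2.2(i) gives $kV_k\to0$ and $\sum k\|v_k\|^2<\infty$. By (6), also $\sum k\|u_k\|^2<\infty$. Since $\{\lambda_k\}$ has a positive limit, (9) follows. □

**Remark 3.1.** By Jensen's inequality, (9) implies (3). The trajectory condition of [1, Theorem 3.1] is used there to obtain $\lambda_k\le(1-\gamma)/L$ for large $k$. In that situation $\|\Delta_k\|\le(1-\gamma)\|d_k\|$ and $1-\gamma<\eta_h$. So Steps 2 and 3 give (9) in that situation too, whatever $\eta_0$ is.

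### 3.2 The convergence of Algorithm 2 (NGDn)

**Theorem 3.2.** *Suppose that one of the following holds:*

*(a) $f$ is $L$-smooth and $\eta_0<\sqrt{1-\gamma^2}$;*

*(b) $(1-\gamma^2)(1-2\eta_0-2\eta_0^2)>3\gamma^2\eta_0^2$.*

*Then the sequence $\{x_k\}$ of Algorithm 2 converges to a point of $X^*$ and satisfies (9).*

*Proof.* Let $V_k=2F_k+\|v_{k+1}\|^2$. Expand $\|\gamma v_k-u_k\|^2$, and use $\gamma v_k=d_k+u_{k-1}$ and (5). This gives

$$V_k\le2\rho_kF_{k-1}+\gamma^2\|v_k\|^2+\|u_k\|^2-2\langle u_k,u_{k-1}\rangle. \tag{12}$$

We first show that there are finitely many reduction steps. In case (a) this is Lemma 3.1. In case (b), set $W_k=V_k+\|u_k\|^2$, $\nu=\|v_k\|$ and $U=\|u_{k-1}\|$. Substituting $u_k=\rho_ku_{k-1}+\Delta_k$ in (12) gives

$$W_k-(1+\varepsilon_{k-1})W_{k-1}\le-s^2\nu^2+(2\rho_k^2-2\rho_k-1)U^2+(4\rho_k-2)\langle u_{k-1},\Delta_k\rangle+2\|\Delta_k\|^2 .$$

By (7) and $\|d_k\|\le\gamma\nu+U$, the right-hand side is at most

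$$-\Big[(s^2-2\gamma^2\eta_0^2)\nu^2-2\gamma\eta_0(1+2\eta_0)\nu U+(1-2\eta_0-2\eta_0^2)U^2\Big]+C\varepsilon_{k-1}(\nu^2+U^2).$$

The quadratic form in brackets has determinant $s^2(1-2\eta_0-2\eta_0^2)-3\gamma^2\eta_0^2$. By (b), this determinant and the coefficient of $U^2$ are positive, so the form is positive definite. Lemma 2.2(i) gives $\sum\|v_k\|^2<\infty$, and Lemma 3.2 applies.

Condition (b) also gives $s^2>2\eta_0^2(s^2+\gamma^2)=2\eta_0^2$. Thus, in both cases, $\eta_0<s$ and every large $k$ is a growth step.

Let $H_k=(s^2\|v_k\|^2+\|u_{k-1}\|^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\|d_k\|\le H_k/s$. So, for large $k$,

$$\|u_k-u_{k-1}\|\le\big((1+\varepsilon_{k-1})\eta_0/s+\varepsilon_{k-1}\big)H_k .$$

Then (12) yields, for large $k$,

$$V_k\le(1+\varepsilon_{k-1})V_{k-1}-H_k^2+\|u_k-u_{k-1}\|^2\le(1+\varepsilon_{k-1})V_{k-1}-\delta H_k^2. \tag{13}$$

Hence (11) holds, and Step 3 of the previous proof applies unchanged. □

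**Remark 3.2.**

(i) Condition (b) holds whenever $\eta_0\le\sqrt{1-\gamma^2}/3$. It also holds for $\eta_0=0.2$, the value used in the experiments of [1], and every $\gamma\le0.9$.

(ii) The trajectory condition of [1, Theorem 3.2] is used there to obtain, in particular, $\lambda_kL\le1$ for large $k$. In that situation Lemma 2.1 lets us subtract $\|\Delta_k\|^2$ from the right-hand side of (12). Since $\|u_k-u_{k-1}\|^2-\|\Delta_k\|^2\le C\varepsilon_{k-1}H_k^2$ at growth steps, (11) and (9) again hold for any $\eta_0$.

## 4 A version of NGDn with the optimal rate

We now let the momentum tend to one, using the schedule studied in [16, 17]. Theorem 5.1(iv) shows that rule (2) is then unsafe. We keep its structure and change the quotient:

$$\lambda_k=\begin{cases}\eta_1\dfrac{\langle g_k-g_{k-1},d_k\rangle}{\|g_k-g_{k-1}\|^2}, & \text{if } \lambda_{k-1}\|g_k-g_{k-1}\|^2>\eta_0\langle g_k-g_{k-1},d_k\rangle,\\[2mm] (1+\varepsilon_{k-1})\lambda_{k-1}, & \text{otherwise.}\end{cases} \tag{14}$$

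> **Algorithm 3 (NGDa).** Take $x_0$, $\lambda_0>0$, $0<\eta_1<\eta_0$, $a\in(0,\frac12)$ and a positive summable sequence $\{\varepsilon_k\}$. Let $t_k=1+ak$ and $\gamma_k=(t_{k-1}-1)/t_k$. Set $x_1=y_1=x_0-\lambda_0g_0$. For $k\ge1$, compute $\lambda_k$ by (14) and set
> $$y_{k+1}=x_k-\lambda_kg_k,\qquad x_{k+1}=y_{k+1}+\gamma_{k+1}(y_{k+1}-y_k).$$

We keep the notation of Section 3. Relations (6) hold with $\beta=1$, $v_1=0$ and $\gamma_k$ in place of $\gamma$.

**Lemma 4.1.** *The stepsizes (14) are positive and satisfy (7). Moreover,*

$$\|\Delta_k\|^2\le\rho_k\eta_0\langle\Delta_k,d_k\rangle\ \text{ at growth steps},\qquad \|\Delta_k\|^2=\eta_1\langle\Delta_k,d_k\rangle\ \text{ at reduction steps}. \tag{15}$$

*Suppose that $f$ is $L$-smooth, or that $\{x_k\}\subset B(c,r)$ and $\nabla f$ is $L$-Lipschitz on $B(c,3r)$. Then (8) holds, there are finitely many reduction steps, and $\{\lambda_k\}$ has a finite positive limit.*

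*Proof.* At a reduction step $g_k\ne g_{k-1}$, so $\lambda_k>0$ by Lemma 2.1, and $\rho_k<\eta_1/\eta_0$. Relations (15) restate (14), and (7) follows by the Cauchy–Schwarz inequality. Under either additional hypothesis, Lemma 2.1 gives $\lambda_k\ge\eta_1/L$ at reduction steps. We conclude as in Lemma 3.1. □

Define $z_k=y_k+t_k(x_k-y_k)$, $w_k=t_ku_k$ and $Z_k=\frac12\|z_k-x^*\|^2$. The update rules and the relation $x_k-y_k=d_k+u_{k-1}$ give, for $k\ge1$,

$$z_{k+1}=z_k-w_k=t_ky_{k+1}-(t_k-1)y_k, \tag{16}$$

$$z_k=x_k+(t_k-1)(d_k+u_{k-1})=x_{k-1}+t_kd_k+(t_k-1)u_{k-1}. \tag{17}$$

For $\eta_0<2/3$, set

$$p=\frac{2-3\eta_0}{16}\in\Big(0,\frac18\Big),\qquad \mu=\frac12-p,\qquad b_k=t_k\big[(1+\mu)(t_k-1)-\mu t_{k-1}\big].$$

We use two coupled energies, the first of which need not be nonnegative:

$$E_k=(1+\mu)Z_{k+1}-\mu Z_k+\mu t_kP_k+b_{k+1}F_k+\tfrac{3p}2\|w_k\|^2,\qquad X_k=Z_{k+1}+p\|w_k\|^2 .$$

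**Lemma 4.2.** *Let $\eta_0<2/3$. There are $k_0\ge2$ and $\delta>0$, depending only on $a$, $\eta_0$ and $\{\varepsilon_k\}$, with the following properties. For all $k\ge k_0$, we have $b_k\ge t_k^2/2$ and*

$$(1+\mu)X_k+b_{k+1}F_k\le E_k+\mu X_{k-1}. \tag{18}$$

*At every growth step $k\ge k_0$,*

$$E_k+(1-2a)t_kP_k+\delta\|w_{k-1}\|^2\le\rho_kE_{k-1}+(1-\rho_k)X_{k-1}. \tag{19}$$

*If $\eta_1\le p/2$, then (19) also holds at every reduction step $k\ge k_0$.*

*Proof.* We have $b_k=t_k(t_k-c)$ with $c=1+\mu(1-a)$. Hence $b_k\ge t_k^2/2$ for large $k$, and $b_{k+1}-b_k=a(2t_k+a-c)\le2at_k$. Inequality (18) follows from the definitions, because $1+\mu\le3/2$ and $P_k\ge0$.

To prove (19), write $t=t_k$, $t_-=t_{k-1}$, $\rho=\rho_k$, $\kappa=(t-1)/t_-$ and $w=w_{k-1}$. We compute $\langle w_k,z_k-x^*\rangle$ and $\langle w,z_k-x^*\rangle$, each once by (16) and once by (17):

$$Z_k-Z_{k+1}+\tfrac12\|w_k\|^2=tP_k+t(t-1)\langle u_k,d_k\rangle+\kappa\langle w_k,w\rangle,$$

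$$Z_{k-1}-Z_k-\tfrac12\|w\|^2=t_-P_{k-1}+t_-t\langle u_{k-1},d_k\rangle+\kappa\|w\|^2 .$$

Take $1+\mu$ times the first identity minus $\mu\rho$ times the second, and substitute $\rho u_{k-1}=u_k-\Delta_k$. The result is

$$\begin{aligned}&(1+\mu)Z_{k+1}-\mu Z_k+(1+\mu)tP_k+b_k\langle u_k,d_k\rangle+\mu t_-t\langle\Delta_k,d_k\rangle\\&\quad=\rho\big[(1+\mu)Z_k-\mu Z_{k-1}+\mu t_-P_{k-1}\big]+(1-\rho)Z_k\\&\qquad+\tfrac{1+\mu}2\|w_k\|^2+\mu\rho\big(\tfrac12+\kappa\big)\|w\|^2-(1+\mu)\kappa\langle w_k,w\rangle .\end{aligned}$$

When $b_k\ge0$, (5) gives $b_k\langle u_k,d_k\rangle\ge b_{k+1}F_k-2atP_k-\rho b_kF_{k-1}$. Therefore

$$E_k+(1-2a)tP_k\le\rho E_{k-1}+(1-\rho)X_{k-1}+q_k,$$

where

$$q_k=\big(\tfrac34+p\big)\|w_k\|^2+\Big[\mu\rho\big(\tfrac12+\kappa\big)-\tfrac{3p}2\rho-(1-\rho)p\Big]\|w\|^2-(1+\mu)\kappa\langle w_k,w\rangle-\mu t_-t\langle\Delta_k,d_k\rangle .$$

It remains to show that $q_k\le-\delta\|w\|^2$. Let $e=t\Delta_k$, so that $w_k=\rho(t/t_-)w+e$. By (15),

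$$t_-t\langle\Delta_k,d_k\rangle\ge\frac{t_-}t\,\frac{\|e\|^2}\eta,$$

where $\eta=\rho\eta_0$ at a growth step, and $\eta=p/2$ at a reduction step if $\eta_1\le p/2$. Thus $q_k$ is at most a quadratic form in $(w,e)$. Since $\kappa=1+O(1/k)$ and $t/t_-=1+O(1/k)$, its coefficients differ by $O(1/k)$ from those of

$$\bar q=-\Big[p+\big(\tfrac34+p\big)\rho(1-\rho)\Big]\|w\|^2+\Big[\big(\tfrac32+2p\big)\rho-\tfrac32+p\Big]\langle w,e\rangle+\Big[\tfrac34+p-\frac\mu\eta\Big]\|e\|^2 .$$

*Case 1: growth step.* At the cost of a further error $O(\varepsilon_{k-1})$ in the coefficients, we may set $\rho=1$ and $\eta=\eta_0$. We have $\mu/\eta_0=\frac34\cdot\frac{1-2p}{1-8p}\ge\frac34+\frac92p$. Hence

$$\bar q\le-p\big(\|w\|^2-3\|w\|\|e\|+\tfrac72\|e\|^2\big).$$

*Case 2: reduction step.* Here $0<\rho<1$, and $\frac34+p-\frac\mu\eta=\frac{11}4+p-\frac1p\le-\frac5{8p}$ because $p<\frac18$. Hence

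$$\bar q\le-p\|w\|^2+\tfrac32\|w\|\|e\|-\tfrac5{8p}\|e\|^2 .$$

Both upper bounds are negative definite in $(\|w\|,\|e\|)$, since $9<14$ and $\frac94<\frac52$. The errors in the coefficients tend to zero at a rate determined by $a$, $\eta_0$ and $\{\varepsilon_k\}$. This proves (19) for suitable $k_0$ and $\delta$. □

**Theorem 4.1.** *Let $\eta_0<2/3$, and suppose that one of the following holds:*

*(a) $f$ is $L$-smooth;*

*(b) $32\eta_1\le2-3\eta_0$.*

*Then the sequence $\{x_k\}$ of Algorithm 3 converges to a point of $X^*$, and*

$$f(x_k)-f_*=o\Big(\frac1{k^2}\Big),\qquad \sum_k k\,(f(x_k)-f_*)<\infty,\qquad \sum_k k^2\|\nabla f(x_k)\|^2<\infty. \tag{20}$$

*In case (b) there is also a constant $C$, depending only on $a,\eta_0,\eta_1$ and $\{\varepsilon_k\}$, with the following property. Let $x^*\in X^*$ and $R=\|x_0-x^*\|+\lambda_0\|g_0\|$. Then $\{x_k\}\subset B(x^*,CR)$ and, if $\nabla f$ is $L$-Lipschitz on $B(x^*,3CR)$,*

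$$f(x_k)-f_*\le C\max\Big\{\frac1{\lambda_0},\frac L{\eta_1}\Big\}\frac{R^2}{k^2}\qquad\text{for all }k\ge1. \tag{21}$$

*Proof.* **Step 1: boundedness.** Inequality (19) holds for all $k\ge k_1$, for some $k_1\ge k_0$. In case (b) we can take $k_1=k_0$, because $\eta_1\le p/2$. In case (a) we take $k_1$ beyond the last reduction step.

Let $M_k=\max\{E_k,X_k\}\ge0$. If $\rho_k\le1$, the right-hand side of (19) is a convex combination of $E_{k-1}$ and $X_{k-1}$. If $\rho_k>1$, it is at most $\rho_kE_{k-1}$. In either case $E_k\le(1+\varepsilon_{k-1})M_{k-1}$, and (18) gives the same bound for $X_k$. Hence, for $k\ge k_1$,

$$M_k\le\bar M:=M_{k_1-1}\prod_{j\ge0}(1+\varepsilon_j),\qquad Z_{k+1}\le\bar M,\qquad b_{k+1}F_k\le2\bar M. \tag{22}$$

By (16), the relation $y_1=z_1$ and the definition of $z_k$, all $y_k$ and $x_k$ with $k\ge1$ lie in the convex hull of $\{z_j\}$. So $\{x_k\}$ is bounded, and Lemma 4.1 applies.

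In case (b), put $y_0=x_0$ and $r_k=\|x_k-x^*\|+\|y_k-x^*\|+\|u_k\|$. The update rules and (7) give $r_{k+1}\le C'r_k$, with $C'$ depending only on $\eta_0$ and $\{\varepsilon_k\}$. Also $r_0\le2R$ and $F_k\le P_k\le r_k^2$. Consequently $\bar M$, and $Z_k$ and $F_k$ for $k\le k_0$, are at most $C''R^2$, with $C''$ depending only on $a,\eta_0$ and $\{\varepsilon_k\}$. Together with (22) and (8), this proves the bound on $\{x_k\}$ and (21).

**Step 2: summability.** Every large $k$ is a growth step, and $E_k\ge-\mu Z_k$ is bounded below. For large $k$, (19) gives

$$E_k+(1-2a)t_kP_k+\delta\|w_{k-1}\|^2\le E_{k-1}+\bar M\varepsilon_{k-1}.$$

Apply Lemma 2.2(i) to $E_k$ plus a constant. It follows that $\{E_k\}$ converges, $\sum t_kP_k<\infty$ and $\sum\|w_k\|^2<\infty$. By (5), both series in (20) converge.

**Step 3: the rate $o(1/k^2)$.** We follow the argument of [17]. Let $J_k=t_k^2(2F_k+\|v_{k+1}\|^2)$. Inequality (12) holds with $\gamma_k$ in place of $\gamma$, and

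$$t_k^2\gamma_k^2=(t_{k-1}-1)^2\le t_{k-1}^2-t_{k-1}.$$

Multiplying (12) by $t_k^2$ therefore gives

$$J_k+\frac{J_{k-1}}{t_{k-1}}\le J_{k-1}+2\big[(1+\varepsilon_{k-1})t_k^2-t_{k-1}^2+t_{k-1}\big]F_{k-1}+O\big(\|w_k\|^2+\|w_{k-1}\|^2\big).$$

The last two terms are summable, by (22) and Step 2. So $\{J_k\}$ converges and $\sum J_k/t_k<\infty$, which forces $J_k\to0$. This proves the rate in (20). It also shows that $z_k-x_k=(t_k-1)\gamma_kv_k\to0$.

**Step 4: convergence of the iterates.** By Steps 2 and 3, the sequence $(1+\mu)Z_{k+1}-\mu Z_k=E_k+o(1)$ converges. Lemma 2.2(ii), with the constant weight $1+\mu$, shows that $\{Z_k\}$ converges. Thus $\|x_k-x^*\|$ converges for every $x^*\in X^*$. All cluster points are minimizers, so $\{x_k\}$ converges to one of them. □

**Remark 4.1.**

(i) The analyses in [8–12] rely on measuring the slack in the convexity inequality through (4). Gradients determine only the sum of the two slacks between $x_{k-1}$ and $x_k$, namely $\langle g_k-g_{k-1},d_k\rangle$. The terms $\mu(Z_{k+1}-Z_k)+\mu t_kP_k$ in $E_k$ allow this sum to be used instead. The term in $\|w_k\|^2$ is as in [9, 11].

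(ii) For the same Nesterov form of the update, [11, Corollary 4.4] uses function values and guarantees stepsizes of at least $1/(5L)$, provided the initial stepsize is that large. In case (a), NGDa guarantees $\min\{\lambda_0,\eta_1/L\}$ with $\eta_1$ arbitrarily close to $2/3$.

(iii) We have not optimized the constant in (21), and we do not claim that it improves those of [8, 9, 11]. Like every NGD rule, (14) does not allow the sustained geometric growth of the stepsize available in [10].

## 5 Sharpness of the conditions on $\eta_0$

Cycles of the Heavy ball method with constant stepsize were found by Lessard et al. [18]. We borrow the use of roots of unity and of mollification from Goujaud et al. [19]. Here the cycle must also pass the adaptive test, persist while the stepsize grows, and be reached from the prescribed initialization.

**Theorem 5.1.** *Let $\lambda_0>0$, $\eta_1\in(0,\eta_0)$ and a positive summable sequence $\{\varepsilon_k\}$ be arbitrary, with $\{\varepsilon_k\}$ nonincreasing in (iii) and (iv). Consider any of the following situations.*

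*(i) Algorithm 1, with $\eta_0^2>2(1-c)(1+\gamma^2-2\gamma c)$, where $c=\cos(2\pi/m)\le\gamma$ for some integer $m\ge4$.*

*(ii) Algorithm 2, with $\eta_0\ge c\sqrt{1-\gamma^2}$, where $c>\sqrt3$ and $\gamma$ is close enough to $1$, depending on $c$.*

*(iii) Algorithm 3, with $\eta_0>2/3$.*

*(iv) Algorithm 3 with rule (2) in place of (14), and any $\eta_0>0$.*

*Then there are a convex, $L$-smooth, $C^\infty$ function $f$ on $\mathbb R^5$ with $X^*\ne\emptyset$ and a point $x_0$ such that $\inf_kf(x_k)>f_*$. In (i) and (ii), also $\liminf_Kf(\bar x_K)>f_*$.*

In this section, $\gamma$ stands for $\lim\gamma_k=1$ when we discuss Algorithm 3.

**Definition 5.1.** A *cycle* consists of $m$-periodic sequences $\hat x_k,\hat y_k,\hat v_k,\hat u_k$ in $\mathbb R^4$, with $m\ge2$ and zero mean, that satisfy (6) and the following conditions for all $k$.

(C1) The number $\alpha=\langle\hat u_k,\hat x_k\rangle$ does not depend on $k$, and $\langle\hat u_k,\hat x_k-\hat x_{k-j}\rangle>0$ for $1\le j\le m-1$.

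(C2) Let $\hat\Delta_k=\hat u_k-\hat u_{k-1}$ and $\hat d_k=\hat x_k-\hat x_{k-1}$. For rule (2), $\|\hat\Delta_k\|<\eta_0\|\hat d_k\|$. For rule (14), $\|\hat\Delta_k\|^2<\eta_0\langle\hat\Delta_k,\hat d_k\rangle$.

**Lemma 5.1.** *Let $\lambda_0,\eta_1,\{\varepsilon_k\}$ be as in Theorem 5.1. If a cycle exists and $\eta_0>1-\gamma$, then the conclusion of Theorem 5.1 holds.*

*Proof.* We construct a run with growth steps only, so that $\lambda_k=\lambda_0\prod_{j<k}(1+\varepsilon_j)$. Multiplying $f$ by a positive constant and dividing $\lambda_0$ by it does not change the iterates. We may therefore assume that $\lambda_k\uparrow1$.

**Step 1: a solution asymptotic to the cycle.** Run the momentum recursion with the prescribed values $u_k=\lambda_k\hat u_k$. We claim that $y_k-\hat y_k$ converges.

For constant $\gamma<1$, the error $e_k=v_k-\hat v_k$ satisfies $e_{k+1}=\gamma e_k+(1-\lambda_k)\hat u_k$, so $e_k\to0$. Moreover,

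$$(1-\gamma)\sum_{j=1}^ke_j=e_1-e_{k+1}+\sum_{j=1}^k(1-\lambda_j)\hat u_j .$$

The right-hand side converges by Dirichlet's test, and the claim follows.

For Algorithm 3, let $c_k=t_k\lambda_k-t_{k-1}\lambda_{k-1}=\lambda_{k-1}(a+t_k\varepsilon_{k-1})$. The nonnegative sequence $t_k\varepsilon_{k-1}$ has increments at most $a\varepsilon_k$, so it has bounded variation. Its limit is zero, because $\{\varepsilon_k\}$ is summable. Hence $\{c_k\}$ has bounded variation and tends to $a$. Put

$$\zeta_k=z_{k+1}-t_k\lambda_k\hat v_{k+1}+c_k\hat y_k .$$

By (16) and $\hat u_k=\hat v_k-\hat v_{k+1}$, we have $\zeta_k-\zeta_{k-1}=(c_k-c_{k-1})\hat y_{k-1}$. So $\{\zeta_k\}$ converges.

The sums $S_k=\sum_{j=0}^{k-1}\hat y_j$ are bounded. For $r_k=y_k-\lambda_k\hat y_k+(1+a)S_k/t_{k-1}$, relation (16) gives

$$\begin{aligned}t_kr_{k+1}-(t_k-1)r_k&=\zeta_k-(c_k+\lambda_k)\hat y_k-t_k\varepsilon_k\lambda_k\hat y_{k+1}+(1+a)\Big(S_{k+1}-\frac{t_k-1}{t_{k-1}}S_k\Big)\\&=\zeta_k+o(1).\end{aligned}$$

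By Lemma 2.2(ii), $\{r_k\}$ converges, and the claim follows.

After a translation, we have a solution $(x_k^\circ,y_k^\circ,v_k^\circ)$ with $y_k^\circ-\hat y_k\to0$. Hence also $x_k^\circ-\hat x_k\to0$.

**Step 2: reaching this solution.** Run the recursion in $\mathbb R$, from the initialization of the algorithm, with gradients $-1$ for $k<N$ and $0$ for $k\ge N$. Denote the iterates by $\xi_k$ and the velocities by $\nu_k$. The sequence $\{\xi_k\}$ is nondecreasing. As $N\to\infty$, both $\nu_N$ and $\xi_N-\xi_{N-1}$ tend to $1/(1-\gamma)$, read as $+\infty$ if $\gamma=1$.

Fix $N$ so large that $\nu_N>0$, that $1/(\xi_N-\xi_{N-1})<\eta_0$, and that $\sup_{k\ge N}\|x_k^\circ-\hat x_k\|$ is small enough to preserve the strict inequalities used below. Translate so that $\xi_{N-1}<0<\xi_N$.

Next run the recursion in $\mathbb R^4$, with gradients $h=-v_N^\circ/\nu_N$ for $k<N$ and $\hat u_k$ for $k\ge N$. By linearity, its velocity at time $N$ is $v_N^\circ$. For a suitable starting point, its iterates $\tilde x_k$ therefore equal $x_k^\circ$ for all $k\ge N$.

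For a large number $T$, define in $\mathbb R^5$

$$x_k=(\tilde x_k,T\xi_k),\qquad g_k=\begin{cases}(h,-T),&k<N,\\(\hat u_k,0),&k\ge N.\end{cases}$$

These data satisfy the momentum recursion. They also trigger no reduction, because $\lambda_{k-1}\le1$ and:

- for $k<N$, we have $g_k=g_{k-1}$;
- for $k>N$, condition (C2) applies;
- for $k=N$, both $\|g_N-g_{N-1}\|/\|d_N\|$ and $\|g_N-g_{N-1}\|^2/\langle g_N-g_{N-1},d_N\rangle$ tend to $1/(\xi_N-\xi_{N-1})<\eta_0$ as $T\to\infty$.

**Step 3: the function.** By (C1), $\langle\hat u_j,\hat x_k\rangle<\alpha$ for $j\not\equiv k\pmod m$. Since the $\hat u_j$ have zero mean, $\alpha>0$. Choose $\ell\ne0$, depending only on the cycle, with $\langle\ell,\hat x_k\rangle<\alpha/2$ for all $k$. Define

$$\varphi_0(x)=\max\Big\{\max_j\langle\hat u_j,x\rangle,\ \frac\alpha2+\langle\ell,x\rangle,\ \|x\|-T\Big\},\qquad \varphi(x,\xi)=\max\{\varphi_0(x),\ \langle h,x\rangle-T\xi\}.$$

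For large $T$, exactly one piece is active at each $x_k$, with a margin independent of $k$. It is $\langle h,x\rangle-T\xi$ for $k<N$ and $\langle\hat u_k,x\rangle$ for $k\ge N$.

Let $f$ be the convolution of $\varphi$ with a smooth probability density supported in a sufficiently small ball around the origin. Since $\varphi$ is convex and Lipschitz, $f$ is convex, $C^\infty$ and $L$-smooth for some $L$. The function $f$ is bounded below by the mollification of $\varphi_0$, which is coercive in $x$. For each $x$, the two agree when $\xi$ is large. Hence $X^*\ne\emptyset$.

By construction $\nabla f(x_k)=g_k$, so $\{x_k\}$ is the run of the algorithm on $f$. The $g_k$ take finitely many nonzero values, and $f-f_*\ge\|\nabla f\|^2/(2L)$ by Lemma 2.1. Thus $\inf_kf(x_k)>f_*$.

Finally, let $\gamma<1$. The first four coordinates of $\bar x_K$ tend to zero, and the last is eventually at least $T\xi_N/2$. At such points the active piece is $\alpha/2+\langle\ell,x\rangle$, again with a uniform margin. So $\nabla f(\bar x_K)=(\ell,0)\neq0$ for large $K$, which gives the last assertion. □

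*Proof of Theorem 5.1.* In every case $\eta_0>1-\gamma$. For (i), this holds because the bound on $\eta_0^2$ decreases in $c$ and equals $\eta_h^2$ at $c=\gamma$. It remains to construct cycles in $\mathbb R^4=\mathbb C^2$.

For an $m$-th root of unity $\omega=e^{i\theta}\ne1$, the sequences

$$\hat v_k=\omega^k,\qquad \hat y_k=\frac{\omega^k}{1-\bar\omega},\qquad \hat u_k=(\gamma-\omega)\omega^k,\qquad \hat x_k=\hat y_k+\beta\gamma\hat v_k$$

have zero mean and satisfy (6). We call them the *mode* of $\omega$. For this mode, $\hat d_k=(1+\beta\gamma(1-\bar\omega))\omega^k$. With $\Gamma=(\gamma-\omega)(1+\beta\gamma(1-\omega))$, we obtain

$$\sigma_j(\omega):=\langle\hat u_k,\hat x_k-\hat x_{k-j}\rangle=\operatorname{Re}\big[\Gamma(1+\omega+\dots+\omega^{j-1})\big]=\frac{\sin(j\theta/2)}{\sin(\theta/2)}\,\psi(j),$$

where $\psi(r)=\operatorname{Re}[\Gamma e^{i(r-1)\theta/2}]$.

In the first complex coordinate we place the mode of $\omega=e^{2\pi i/m}$. In the second we place $\sqrt A$ times the mode of another root $\omega'$. Then $\langle\hat u_k,\hat x_k\rangle$ is constant, and (C1) becomes

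$$\sigma_j(\omega)+A\,\sigma_j(\omega')>0,\qquad 1\le j\le m-1. \tag{23}$$

For $\theta=2\pi/m$, the function $\psi$ is a sinusoid with half-period $m$, and $\sigma_j(\omega)$ has the sign of $\psi(j)$ for these $j$. If $\psi(r_1)\ge0$, $\psi(r_2)>0$ and $0<r_2-r_1<m$, then $\psi>0$ on $(r_1,r_2]$.

*Case (i).* Here $\beta=0$. We have $\psi(1)=\gamma-c\ge0$ and $\psi(m)=-\psi(0)=(1-\gamma)\cos(\theta/2)>0$. Hence $\sigma_1(\omega)\ge0$, and $\sigma_j(\omega)>0$ for $2\le j\le m-1$.

For $\omega'=\omega^2$ we have $\sigma_1(\omega')=\gamma-\cos2\theta>0$, so (23) holds for small $A>0$. As $A\to0$,

$$\frac{\|\hat\Delta_k\|^2}{\|\hat d_k\|^2}\to|1-\omega|^2|\gamma-\omega|^2=2(1-c)(1+\gamma^2-2\gamma c)<\eta_0^2 .$$

So (C2) holds for small $A$.

*Case (iii).* Here $\beta=\gamma=1$. Take $m=6$ and $\omega'=\omega^2$. Then $\Gamma=-i\sqrt3$, $\psi(j)=\sqrt3\sin((j-1)\pi/6)$ and $\sigma_1(\omega')=3$. So (23) holds for small $A>0$. As $A\to0$, we have $\|\hat\Delta_k\|^2\to1$ and $\langle\hat\Delta_k,\hat d_k\rangle\to3/2$. This gives (C2) for $\eta_0>2/3$.

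*Cases (ii) and (iv).* Here $\beta=1$. Let $m$ be a large multiple of $3$ with $\tau:=1-\cos(2\pi/m)\ge1-\gamma$. Expanding $\Gamma=\gamma(1+\gamma)-(1+\gamma+\gamma^2)\omega+\gamma\omega^2$ gives

$$\psi(1)=-(1-\gamma)-(3\gamma-1-\gamma^2)\tau+2\gamma\tau^2,$$

$$\psi(3)=-(1-\gamma)+\big(1+3(1-\gamma)^2\big)\tau+(10\gamma-2-2\gamma^2-4\gamma\tau)\tau^2 .$$

For small $\tau$, the number $3\gamma-1-\gamma^2$ is close to $1$ and at most $1$. Hence $-2\tau<\psi(1)<0<\psi(3)$. Since $\psi(m+1)=-\psi(1)>0$, we get $\sigma_j(\omega)>0$ for $3\le j\le m-1$. Both $\sigma_1(\omega)=\psi(1)$ and $\sigma_2(\omega)=\psi(1)+\psi(3)$ exceed $-2\tau$.

Take $\omega'=e^{2\pi i/3}$. Then $\sigma_j(\omega')$ is $3$-periodic in $j$, with

$$\sigma_1(\omega')=\tfrac12(1+2\gamma+3\gamma^2),\qquad \sigma_2(\omega')=\sigma_1(\omega')+\tfrac12+\gamma,\qquad \sigma_3(\omega')=0 .$$

Thus (23) holds with $A=2\tau/\sigma_1(\omega')$. Furthermore $\|\hat d_k\|\ge|1+\gamma(1-\bar\omega)|\ge1$, and, as $\tau\to0$,

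$$\|\hat\Delta_k\|^2=2\tau\big((1-\gamma)^2+2\gamma\tau\big)+3A(1+\gamma+\gamma^2)=(6+o(1))\,\tau .$$

In case (iv), $\gamma=1$, so $\tau$ can be taken arbitrarily small. Then (C2) holds for any given $\eta_0>0$.

In case (ii), take the largest admissible $m$. Then $\tau/(1-\gamma)\to1$ as $\gamma\to1$, so $\|\hat\Delta_k\|^2=(3+o(1))(1-\gamma^2)$. Hence (C2) holds for $\gamma$ close enough to $1$. □

**Remark 5.1.**

(i) For $\gamma=\cos(2\pi/m)$, the bound in Theorem 5.1(i) equals $\eta_h^2$. The threshold of NGDh on $L$-smooth convex functions is then exactly $\eta_h$. For example, it is $\sqrt2$ for $\gamma=0$ and $\sqrt3/2$ for $\gamma=1/2$. For general $\gamma$ and the largest admissible $m$, the ratio of the two bounds tends to $1$ as $\gamma\to1$.

(ii) The trajectory conditions of [1] cannot simply be deleted. With $m=14$, Theorem 5.1(i) shows that (3) can fail for NGDh with $\eta_0=0.2$ and any $\gamma\in[0.901,1)$.

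## 6 Conclusions

Convergence of the accelerated NGD algorithms can be guaranteed from their input parameters alone. With constant momentum, the iterates converge and the last iterate has the rate $o(1/k)$. The largest safe value of $\eta_0$ is of order $1-\gamma$ for the Heavy ball method and of order $\sqrt{1-\gamma}$ for Nesterov's method. With the increasing momentum of NGDa, no value of $\eta_0$ is safe for the original test, whereas the test (14) gives the rate $o(1/k^2)$ from gradients alone, up to the exact threshold $2/3$.

Three questions remain open: the exact threshold of NGDh for the other values of $\gamma$, the exact constant for NGDn, and whether the ranges in Theorems 3.1(a) and 3.2(a) remain valid under local smoothness. The stochastic algorithms of [1] are not treated here.

## References

[1] Nguyen Phung Hai Chung, Pham Thi Hoai, and Hoang Van Chung. New efficient accelerated and stochastic gradient descent algorithms based on locally Lipschitz gradient constants. Preprint, Optimization Online.

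[2] Yura Malitsky and Konstantin Mishchenko. Adaptive gradient descent without descent. In *Proceedings of the 37th International Conference on Machine Learning*, pages 6702–6712, 2020.

[3] Pham Thi Hoai, Nguyen The Vinh, and Nguyen Phung Hai Chung. A novel stepsize for gradient descent method. *Operations Research Letters*, 53:107072, 2024.

[4] Pham Thi Hoai and Nguyen Pham Duy Thai. Composite optimization problems via novel proximal gradient algorithms and applications. Preprint, Optimization Online.

[5] Puya Latafat, Andreas Themelis, Lorenzo Stella, and Panagiotis Patrinos. Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. *Mathematical Programming*, 213, 2025.

[6] Boris T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[7] Yurii Nesterov. *Lectures on Convex Optimization*. Springer, 2nd edition, 2018.

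[8] Tianjiao Li and Guanghui Lan. A simple uniformly optimal method without line search for convex optimization. *Mathematical Programming*, 2025. arXiv:2310.10082.

[9] Jaewook J. Suh and Shiqian Ma. An adaptive and parameter-free Nesterov's accelerated gradient method for convex optimization. arXiv:2505.11670, 2025.

[10] Ekaterina Borodich and Dmitry Kovalev. Nesterov finds GRAAL: Optimal and adaptive gradient method for convex optimization. arXiv:2507.09823, 2025.

[11] Zepeng Wang and Juan Peypouquet. Adaptive accelerated gradient method for smooth convex optimization. arXiv:2512.20478, 2025.

[12] Weihe Zhang and Ming Yan. Linear convergence of adaptive accelerated gradient methods: A unified framework. arXiv:2611.27366, 2026.

[13] Kfir Y. Levy, Alp Yurtsever, and Volkan Cevher. Online adaptive methods, universality and acceleration. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

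[14] Jonathan Barzilai and Jonathan M. Borwein. Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8(1):141–148, 1988.

[15] Euhanna Ghadimi, Hamid Reza Feyzmahdavian, and Mikael Johansson. Global convergence of the heavy-ball method for convex optimization. In *2015 European Control Conference*, pages 310–315, 2015.

[16] Antonin Chambolle and Charles Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166(3):968–982, 2015.

[17] Hedy Attouch and Juan Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM Journal on Optimization*, 26(3):1824–1834, 2016.

[18] Laurent Lessard, Benjamin Recht, and Andrew Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

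[19] Baptiste Goujaud, Adrien Taylor, and Aymeric Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.
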